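\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathrm{P}}
\def\eps{\epsilon}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\KL{\mathrm{KL}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Random Sampling to Confounded Adoption:\\
A Sharp Transfer Theorem for Tensor Completion with Control Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor completion is used to impute counterfactual outcomes. Most of its guarantees assume that entries go missing at random, whereas policies are adopted for reasons related to the outcomes. We prove that every mean squared error guarantee for noisy, uniformly sampled entries of a bounded tensor carries over to confounded adoption. Suppose each cell remains untreated with conditional probability at least $\rho$. For every estimator designed for uniform sampling at rate $\rho/12$, there is a second estimator whose error under confounding is at most $12/\rho$ times the error of the first, at all tensors simultaneously. No rank condition or propensity model is needed, and both the factor and the sampling rate have the best possible order. Polynomial running time cannot always be preserved if one-way functions exist, but for convex penalties we obtain a transfer bound from a single perturbed convex program. We draw two conclusions about control outcomes. In an exchangeable low-rank model with many units, $K$ outcomes reduce the error on the counterfactuals themselves by a factor of $K$. And control outcomes identify treatment effects in every bounded three-way exchangeable array, even when confounders vary by both unit and time.
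\end{abstract}

\section{Introduction}

This paper asks how much of the theory of tensor completion survives when policymakers choose the missing entries. The question comes from Auerbach, Slawski, and Zhang \cite{ASZ}. To evaluate COVID-19 mandates, they stack fatalities with $K-1$ control outcomes, such as earlier influenza deaths, in an $N\times T\times K$ tensor indexed by state, season, and outcome. They delete the fatalities recorded under a mandate and impute what would have happened without it. Their thesis is that control outcomes substitute for unobserved confounders, and so improve the imputations when periods are few or adoption leaves little overlap.

Their theorem bounds the mean squared error by $r/(TK)$, up to a logarithm, when the $N\times TK$ unfolding has rank $r$ and $N\gtrsim TK$. Two gaps separate this bound from the thesis. First, the observed entries are sampled uniformly, so there is no confounding to remove. Second, the error is averaged over the whole tensor. Restricting the bound to the outcome of interest costs a factor of $K$, which is the entire gain. Much of the completion literature shares these gaps, and they have been addressed one model at a time.

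We address them for all models at once. Take any procedure that imputes a bounded outcome from a noisy uniform sample of its cells, together with any other data. We show that it has a counterpart that is as accurate, up to a factor determined by overlap, when adoption depends on the unobserved means, on the control outcomes, and on the past. The comparison holds at each tensor separately. The counterpart therefore inherits the rates, oracle inequalities, and adaptivity of the original procedure, up to that factor.

The natural proof would reweight or thin the untreated cells until they look like a uniform sample. This cannot be done. The propensities need not be identified, and the confounded data can be exactly independent of a parameter that any large uniform sample reveals. We instead bound the error of exponential weighting under confounding by a difference of two free energies. Averaged over the prior, this difference is at most a multiple of the Bayes risk under uniform sampling. A fixed point argument then finds one prior for which the inequality holds at every tensor.

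The argument occupies the next three sections. Section \ref{sec:transfer} states the transfer theorem, shows that it is sharp, and gives a computable version for convex penalties. Section \ref{sec:control} applies the results to control outcomes, first in the model of \cite{ASZ} and then without any functional form. Section \ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{Tensor Completion under Confounded Adoption}
\label{sec:transfer}

Existing guarantees for nonrandom missingness are tied to particular models. For low-rank matrices, Klopp \cite{Klopp} allows nonuniform sampling, Athey \emph{et al.}~\cite{Athey} and Choi and Yuan \cite{ChoiYuan} allow staggered adoption, Abadie \emph{et al.}~\cite{Abadie} allow assignment to depend on latent factors, and Cheng and Ge \cite{ChengGe} let an adversary reveal extra entries. With several outcomes, Sun \emph{et al.}~\cite{Sun} bound the bias of synthetic controls. The closest work on tensors is that of Bordino \emph{et al.}~\cite{Bordino}, who obtain locally minimax rates for linear functionals of one layer of a Tucker model under staggered adoption. They require a signal-to-noise condition and well-conditioned factors, and within that model their conclusions are sharper than ours. Outside completion, Ma \emph{et al.}~\cite{Ma} study mixtures of random and arbitrary missingness, and Moitra \emph{et al.}~\cite{Moitra} show that seemingly helpful changes to random data can make recovery strictly harder.

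Our main theorem differs from these results in that it specifies no model. It also differs from characterizations of minimax rates by local entropy, such as \cite{Neykov}, which concern the worst case over a fixed class. We know of no earlier comparison that holds for every estimator at every tensor. The proof uses localized bounds for exponential weights in the style of Catoni \cite{Catoni} and Zhang \cite{Zhang}, an information inequality of Haussler and Opper \cite{HO}, and the minimax inequality of Ky Fan \cite{Fan}.

\subsection{Adoption may depend on the unobserved means, the control outcomes, and the past}
\label{subsec:setting}

Let $Y$ be the tensor of untreated outcomes and $M$ its mean given the unobserved factors. Outcome $k=1$ is the outcome of interest. Fix a set $S$ of $m$ cells of this outcome, let $x$ be the restriction of $M$ to $S$, and write $Y_s=x_s+\eps_s$ for $s\in S$. Let $O_s=1$ if cell $s$ is untreated and $O_s=0$ otherwise. We observe $(O_s,O_sY_s)_{s\in S}$ and further data $Z$, such as the control outcomes. Throughout, $\nn{\cdot}$ is the Euclidean norm of an array, and $c,C$ are positive absolute constants. The \emph{risk} of an estimator $\widehat x$ is $m^{-1}\E\nn{\widehat x-x}^2$.

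\medskip
\noindent{\bfseries (A1)}. The vector $x$ lies in $[-1,1]^m$. The set $S$ is divided into blocks $S_1,S_2,\ldots$ of at most $b$ cells. There is a filtration $\cG_0\subset\cG_1\subset\cdots$ such that $x$ and $Z$ are $\cG_0$-measurable, and $(O_s,\eps_s)$ is $\cG_h$-measurable for $s\in S_h$.

\smallskip
\noindent{\bfseries (A2)}. For $s\in S_h$ and all real $t$, $\;\E[e^{t\eps_s}\mid \cG_{h-1},O_s]\le e^{t^2/2}$.

\smallskip
\noindent{\bfseries (A3)}. For $s\in S_h$, $\;p_s:=\P(O_s=1\mid\cG_{h-1})\ge\rho>0$.
\medskip

Assumption {\bfseries (A2)} makes the noise centered and sub-Gaussian whether or not the cell is treated. Assumption {\bfseries (A3)} is overlap. The propensities $p_s$ are unknown and may be any functions of $M$, of $Z$, and of earlier blocks. Dependence within a block is unrestricted. Taking $\eps=0$ even allows adoption to depend on the missing values themselves. Four designs are covered.

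\begin{itemize}
\item \emph{Switching.} The set $S$ is the whole $N\times T$ slice, listed in time order, and $b=1$. Mandates come and go in response to past outcomes.
\item \emph{Arbitrary paths.} The blocks are units, and $b=T$. A unit may be treated in every period.
\item \emph{Simultaneous adoption.} The blocks are periods, and $b=N$. All units may be treated at once.
\item \emph{Staggered adoption.} The set $S$ consists of the $N$ cells of one period, which we label $T$, and $b=1$. The data $Z$ include $T-1$ periods before any adoption. Each later period is analyzed in turn.
\end{itemize}

Imputation controls the error of treatment effects. If $Y_s^{\rm tr}$ is the treated outcome, put
\[
\tau=\frac1m\sum_{s\in S}(1-O_s)(Y_s^{\rm tr}-Y_s),\qquad
\widehat\tau=\frac1m\sum_{s\in S}(1-O_s)(Y_s^{\rm tr}-\widehat x_s).
\]
Dividing $\tau$ by the observed share of treated cells gives the average effect on the treated. The block sums of $(1-O_s)\eps_s$ are martingale differences, so
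\begin{equation}\label{eq:att}
\E(\widehat\tau-\tau)^2\le \frac2m\,\E\nn{\widehat x-x}^2+\frac{2b}m .
\end{equation}

\subsection{Every estimator has a counterpart that withstands confounding}

In the \emph{uniform design with rate $q$}, each cell of $S$ is revealed independently with probability $q$, and a revealed cell shows $x_s$ plus independent standard normal noise. Write $W$ for the resulting data. For any estimator $A(z,W)$, let
\[
\cR_A(x,z)=\frac1m\,\E\nn{A(z,W)-x}^2 ,
\]
where the expectation is over $W$. For a probability measure $\pi$ on $[-1,1]^m$, define the exponentially weighted estimator
\begin{equation}\label{eq:ew}
\widehat x_\pi=\int v\,\widehat\nu(dv),\qquad
\widehat\nu(dv)\propto\exp\Big\{-\frac1{4b}\sum_{s\in S}O_s(Y_s-v_s)^2\Big\}\,\pi(dv).
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be any estimator for the uniform design with rate $q=\rho/(12b)$. There are probability measures $\pi_z$, depending only on $A(z,\cdot)$, $\rho$, and $b$, such that for every distribution satisfying \emph{\bfseries (A1)} through \emph{\bfseries (A3)},
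\[
\frac1m\,\E\big[\nn{\widehat x_{\pi_Z}-x}^2\,\big|\,\cG_0\big]\;\le\;\frac{12}{\rho}\,\cR_A(x,Z)\qquad\text{almost surely.}
\]
\end{theorem}

The inequality has no additive remainder and no factor that grows with the size of the tensor. It does not restrict the distribution of the control outcomes, so any use that $A$ makes of them is preserved. In particular, $A$ may subsample the control outcomes at rate $q$, run any tensor completion method, and report one slice. Averaged over the choice of slice, its risk is the whole-tensor risk of that method.

The theorem also compares minimax risks. Let $\mathcal M$ be any set of mean tensors with entries in $[-1,1]$, and let $S$ be the slice of interest. Suppose the control outcomes are observed with independent errors that satisfy the moment bound in {\bfseries (A2)}. Let $\cR^*_{\rm conf}(\rho,b)$ be the minimax risk over $\mathcal M$ under {\bfseries (A1)} through {\bfseries (A3)}. Let $\cR^*_{\rm unif}(q)$ be the minimax risk when all errors are independent and satisfy that bound, and the cells of $S$ are revealed independently with probability $q$.

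\begin{corollary}\label{cor:minimax}
For every $\mathcal M$,
\[
\cR^*_{\rm unif}(\rho)\le\cR^*_{\rm conf}(\rho,b)\le\frac{12}\rho\,\cR^*_{\rm unif}\Big(\frac{\rho}{12b}\Big).
\]
If $\mathcal M$ is closed under multiplication by numbers in $[0,1]$, then $\cR^*_{\rm conf}(\rho,1)\le (C/\rho)\,\cR^*_{\rm unif}(\rho)$.
\end{corollary}

Classes defined by upper bounds on ranks, norms, sparsity, or smoothness have this closure property. For all of them, with $\rho$ fixed and $b=1$, an observational study and a randomized experiment have the same minimax rate of imputation.

\subsection{The price of confounding cannot be lowered}

Say that \emph{transfer holds with factor $\kappa$ and rate $q$} if, for every $m$ and every $A$ for the uniform design with rate $q$, some estimator satisfies the conclusion of Theorem \ref{thm:main} with $\kappa$ in place of $12/\rho$.

\begin{theorem}\label{thm:sharp}
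\emph{(a)} If transfer holds for $b=1$ with factor $\kappa$ and any rate $q>0$, then $\kappa\ge(1-\rho)/(4\rho)$.

\emph{(b)} If $\rho\le1/30$, transfer with rate $q=30\rho/b$ fails for every finite factor.

\emph{(c)} Suppose one-way functions exist, and let $\rho=1/2$ and $b=1$. There is a sequence of distributions of $x$, with $m\to\infty$, on which a polynomial-time estimator has risk $o(1)$ in the uniform design with rate $1/24$, while under a mechanism satisfying \emph{\bfseries (A1)} through \emph{\bfseries (A3)} every polynomial-time estimator has risk at least $1/4-o(1)$.
\end{theorem}

Parts (a) and (b) show that only the numerical constants in Theorem \ref{thm:main} can be improved. Part (c) shows that a computable version must restrict the class of estimators. We next give one for penalized least squares, the method used in \cite{ASZ,Athey}.

\subsection{For penalized least squares, one perturbed program suffices}
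\label{subsec:convex}

Divide the tensor into $p$ \emph{layers} of $m$ cells, and write $F^l$ for layer $l$ of a tensor $F$. The layers are the $K$ outcomes, except under staggered adoption, where they are the $TK$ pairs of a period and an outcome.

\medskip
\noindent{\bfseries (A4)}. The tensor $M$ is fixed, and $Y$ has independent entries in $[-1,1]$ with mean $M$. The set $S$ is layer $j$, and $Z$ consists of the other layers.
\medskip

Let $\Omega:[-1,1]^{N\times T\times K}\to[0,\infty]$ be lower semicontinuous and finite somewhere. Draw a uniformly random ordering of the layers and a tensor $G$ of standard normal variables, independently of everything else. Let $J$ be the set of layers that precede $j$. Our estimator is layer $j$ of any minimizer $\widehat F$ of
\begin{equation}\label{eq:program}
\sum_{s\in S}O_s(Y_s-F_s)^2+\sum_{l\in J}\nn{Y^l-F^l}^2
+\frac\rho2\sum_{l\notin J\cup\{j\}}\Big\lVert Y^l+\frac{24\sqrt b}{\rho}\,G^l-F^l\Big\rVert^2+\Omega(F).
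\end{equation}
Thus a random subset of the control layers is downweighted and has noise added to it. The program is convex whenever $\Omega$ is.

\begin{theorem}\label{thm:convex}
There are numbers $\phi_1,\ldots,\phi_p\ge0$, which do not depend on the adoption mechanism, such that under \emph{\bfseries (A1)} through \emph{\bfseries (A4)} the risk of $\widehat F^j$ is at most $\phi_j$, and
\begin{align}
\frac1p\sum_{j=1}^p\phi_j\le\frac4{\rho\,NTK}\Big(&\min_F\big\{\nn{F-M}^2+\Omega(F)\big\}\notag\\
&+\E\max_F\Big\{25\sqrt b\,\ip G{F-M}-\frac\rho2\nn{F-M}^2-\Omega(F)\Big\}\Big).\label{eq:oracle}
\end{align}
Suppose instead that $M$ is random and \emph{\bfseries (A4)} holds given the unobserved factors. If the law of $(M,Y)$ and the penalty are invariant under a group of permutations that acts transitively on the layers, then the expectation of the right side of \eqref{eq:oracle} bounds the risk for every $j$.
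\end{theorem}

The two terms in \eqref{eq:oracle} are the approximation error and the offset complexity \cite{LRS} that appear in standard analyses of the fully observed tensor. The theorem converts any bound on them into a bound for one confounded layer. The added noise adapts the random playout of online learning \cite{RSS}, and $\phi_j$ is a multiple of the Shapley value \cite{Shapley} of layer $j$ in a game defined by the objective function.

Some symmetry is needed to pass from the average to a particular outcome, since the outcome of interest could be the only one unrelated to the others. If the invariance holds only among a fraction $a$ of the layers that includes $j$, the bound for layer $j$ is multiplied by $1/a$, because the $\phi_l$ are nonnegative.

\section{A Second Look at Control Outcomes}
\label{sec:control}

\subsection{Control outcomes reduce the counterfactual error by a factor of $K$}

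We return to the model of \cite{ASZ}. Write $F_{(1)}$ for the $N\times TK$ unfolding of $F$ and $\nn\cdot_*$ for the nuclear norm.

\begin{corollary}\label{cor:lowrank}
Suppose $M_{(1)}$ has rank at most $r$, where $r\ge1$, and take $\Omega(F)=50\sqrt b\,(\sqrt N+\sqrt{TK})\,\nn{F_{(1)}}_*$. Then the right side of \eqref{eq:oracle} is at most
\[
\frac{C\,b\,r}{\rho^2}\Big(\frac1N+\frac1{TK}\Big).
\]
\end{corollary}

Suppose that the outcomes are exchangeable, that $\rho$ is fixed, and that $N\gtrsim TK$. Under switching, the risk for the outcome of interest is $O(r/(TK))$, compared with the usual rate $r/T$ for a single outcome. The same holds under staggered adoption if the periods are exchangeable as well. This is the improvement anticipated in \cite{ASZ}, now for the counterfactuals and under confounding. It requires no condition on singular values or incoherence, and no knowledge of $r$.

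With arbitrary paths the risk is $O(r/K)$. Control outcomes thus allow consistent imputation for units that are never observed untreated. This rate cannot be improved. Choose $r\le K$ outcomes at random, give each its own random sign for every unit, constant over time, and set the other outcomes to zero. If each unit is treated throughout with probability $1-\rho$, every estimator has risk at least $(1-\rho)r/K$.

For simultaneous adoption, a low-rank unfolding is not enough, because a whole column is missing. Suppose instead that $M$ has CP rank at most $r$. Then each unit's $T\times K$ matrix has rank at most $r$. Applying the corollary to each such matrix separately, with $b=1$, gives risk $O(r/T+r/K)$ however strongly adoption is tied across units.

\subsection{Control outcomes remove confounders that vary by both unit and time}
\label{subsec:np}

The simulations in \cite{ASZ} suggest a stronger claim, namely that control outcomes correct for confounders specific to a unit and a period without parametric assumptions. Such confounders are excluded from the nonparametric panel models of Athey and Imbens \cite{AI} and Deaner \emph{et al.}~\cite{Deaner}. Consider
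\begin{equation}\label{eq:AH}
Y_{itk}=f(\xi_0,\;\xi^1_i,\;\xi^2_t,\;\xi^3_k,\;\xi^{12}_{it},\;\xi^{13}_{ik},\;\xi^{23}_{tk},\;\zeta_{itk}),
\end{equation}
where the arguments are independent and uniform on $[0,1]$, and $f$ is any measurable function into $[-1,1]$. By the Aldous--Hoover theorem \cite[Chapter 7]{Kallenberg}, this describes every infinite array with entries in $[-1,1]$ whose law is unchanged by relabeling units, periods, and outcomes. Let $M$ be the mean of $Y$ given all the variables $\xi$, and include these variables in $\cG_0$. Adoption may then depend on tourism in a given state and season, on the state's susceptibility to the disease, on the prevalence of the disease that season, and on any interaction of the three.

To state a rate, let $\nn F_\triangle$ be the infimum of $\sum_l|c_l|$ over representations
\[
F_{itk}=\sum_l c_l\,\alpha^l_{it}\,\beta^l_{ik}\,\gamma^l_{tk},\qquad |\alpha^l_{it}|,\,|\beta^l_{ik}|,\,|\gamma^l_{tk}|\le1 .
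\]
Up to a constant, this is the cylinder intersection norm of communication complexity \cite{LS}. It is bounded for triple-difference models with bounded effects and for bounded factor models of fixed CP rank. It places no restriction on the rank of any slice.

\begin{theorem}\label{thm:np}
Consider model \eqref{eq:AH} with staggered adoption under \emph{\bfseries (A1)} through \emph{\bfseries (A3)}. Let $n_-=\min\{N,T,K\}$ and $n_+=\max\{N,T,K\}$.

\emph{(a)} For fixed $\rho$, there is an estimator such that, for every $f$, both its risk and $\E(\widehat\tau-\tau)^2$ tend to zero as $n_-\to\infty$, uniformly over adoption mechanisms.

\emph{(b)} Let $\rho\le1/4$. With the supremum over all such models that satisfy $\nn M_\triangle\le1$ almost surely,
\[
\frac c{\sqrt{n_+}}\le\inf_{\widehat\tau}\,\sup\,\E(\widehat\tau-\tau)^2\le\frac C{\rho\sqrt{n_-}} .
\]
\end{theorem}

Part (a) fails without control outcomes. When $K=1$, the example in the proof of Theorem \ref{thm:sharp}(a), drawn independently in each period, has the form \eqref{eq:AH}, and the data carry no information about the sign of the missing outcomes. Part (b) determines the minimax rate when the three dimensions are comparable. In that case no estimator of the average effect improves on the rate obtained by imputing each cell and averaging.

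\section{Discussion}
\label{sec:discussion}

Uniform sampling is an unrealistic description of how policies are adopted. Theorem \ref{thm:main} shows that it is nevertheless an adequate setting in which to study the accuracy of imputation, provided that there is overlap. Theorem \ref{thm:convex} shows how to obtain comparable bounds from a convex penalty. Together they confirm that control outcomes can reduce the error of counterfactuals and remove confounding that a single outcome cannot.

The results have limits. The prior in Theorem \ref{thm:main} is not explicit, and we do not claim that the estimator in Theorem \ref{thm:np} runs in polynomial time. The constants in \eqref{eq:program} were chosen for the proof and have not been tuned on data. The uniform design has noise of the same order as the bound on the entries, so exact recovery from noiseless data is not covered. The factor $1/\rho$ is sharp over all models, but a particular model may do better. Finally, the transfer concerns imputation. A randomized experiment estimates an average effect with squared error of order $1/m$, and Theorem \ref{thm:np}(b) shows that this rate does not transfer. Closing the gap in that theorem when $N$ is much larger than $T$ and $K$ remains open.

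\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:minimax}}

Put $\eta=1/(4b)$ and $\lambda=\rho/(24b)=q/2$. For a probability measure $\pi$ on $[-1,1]^m$, define the free energy
\[
\Psi_t^\pi(x)=-\log\int e^{-t\nn{v-x}^2}\,\pi(dv).
\]
Part I bounds the confounded risk by $\Psi^\pi_\eta-\Psi^\pi_\lambda$. Part II bounds this difference on average over $x\sim\pi$. Part III removes the average. We use the Gibbs variational formula and its consequence for a random function $f$:
\begin{equation}\label{eq:gibbs}
-\log\int e^{-f}d\pi=\min_\nu\Big\{\int f\,d\nu+\KL(\nu\,\|\,\pi)\Big\},\qquad
\E\Big[-\log\int e^{-f}d\pi\Big]\le-\log\int e^{-\E f}d\pi .
\end{equation}

\noindent{\bfseries Part I: The risk under confounding}\\
Condition on $\cG_0$, and let $\pi$ be $\cG_0$-measurable. Fix $v\in[-1,1]^m$ and put $u=v-x$. Define
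\[
\ell_s=O_s(u_s^2-2\eps_su_s),\qquad L(v)=\sum_{s\in S}\ell_s .
\]
Then the measure $\widehat\nu$ in \eqref{eq:ew} is proportional to $e^{-\eta L}\pi$. For $s\in S_h$, assumptions {\bfseries (A2)} and {\bfseries (A3)} give
\[
\E[e^{-\ell_s/4}\mid\cG_{h-1}]\le1-p_s\big(1-e^{-u_s^2/8}\big)\le1-\frac{\rho u_s^2}{12}.
\]
The last step uses concavity, $u_s^2\le4$, and $(1-e^{-1/2})/4\ge1/12$. Since $|S_h|\le b$, convexity of the exponential gives
\[
\exp\Big\{-\eta\sum_{s\in S_h}\ell_s\Big\}\le1+\frac1b\sum_{s\in S_h}\big(e^{-\ell_s/4}-1\big).
\]
The conditional mean of the right side given $\cG_{h-1}$ is at most $\exp\{-2\lambda\sum_{s\in S_h}u_s^2\}$. Iterating over the blocks,
\begin{equation}\label{eq:mgf}
\E\,e^{-\eta L(v)}\le e^{-2\lambda\nn{v-x}^2}.
\end{equation}
Assumption {\bfseries (A2)} also implies $\E[O_s\eps_s]=0$, so $\E L(v)\le\nn{v-x}^2$. By Jensen's inequality,
\[
\lambda\nn{\widehat x_\pi-x}^2\le\log\int e^{\lambda\nn{v-x}^2}\,\widehat\nu(dv)
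=\log\int e^{\lambda\nn{v-x}^2-\eta L(v)}\,\pi(dv)-\log\int e^{-\eta L(v)}\,\pi(dv).
\]
The first term on the right has mean at most $-\Psi^\pi_\lambda(x)$, by concavity of the logarithm and \eqref{eq:mgf}. The second, including its sign, has mean at most $\Psi^\pi_\eta(x)$ by \eqref{eq:gibbs}. Hence
\begin{equation}\label{eq:partI}
\lambda\,\E\big[\nn{\widehat x_\pi-x}^2\,\big|\,\cG_0\big]\le\Psi^\pi_\eta(x)-\Psi^\pi_\lambda(x).
\end{equation}

\noindent{\bfseries Part II: The Bayes risk under uniform sampling}\\
Fix $z$. Projecting $A$ onto $[-1,1]^m$ lowers its risk, so we assume that it takes values there. Let $P_x$ be the law of $W$ in the uniform design. Then $\KL(P_x\|P_v)=\lambda\nn{v-x}^2$. Put $P_\pi=\int P_v\,\pi(dv)$. The second part of \eqref{eq:gibbs}, with $f(v)=\log(dP_x/dP_v)(W)$ and $W\sim P_x$, gives the bound of \cite{HO}:
\[
\KL(P_x\|P_\pi)\le\Psi^\pi_\lambda(x).
\]
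Now draw $x\sim\pi$ and $W\sim P_x$. Their mutual information $I$ is the mean of the left side, so $I\le\E\Psi^\pi_\lambda(x)$.

Let $\pi_W$ be the posterior of $x$. Apply the first part of \eqref{eq:gibbs} with $\nu=\pi_W$ and take expectations:
\[
\E\Psi^\pi_\eta(x)\le\eta\,\E\int\nn{v-x}^2\,\pi_W(dv)+\E\,\KL(\pi_W\|\pi)
=2\eta\,\E\nn{x-\E[x\mid W]}^2+I .
\]
The posterior mean has no larger Bayes risk than $A$. Subtracting the two bounds cancels $I$ and leaves
\begin{equation}\label{eq:partII}
\int H(x,\pi)\,\pi(dx)\le0,\qquad
H(x,\pi):=\Psi^\pi_\eta(x)-\Psi^\pi_\lambda(x)-2\eta m\,\cR_A(x,z).
\end{equation}

\noindent{\bfseries Part III: One prior for all tensors}\\
Ky Fan's inequality \cite{Fan} states the following. Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $g:\mathcal X\times\mathcal X\to\mathbb R$ is concave in its first argument and lower semicontinuous in its second, and $g(\pi,\pi)\le0$ for all $\pi$. Then some $\pi^*$ satisfies $g(\mu,\pi^*)\le0$ for all $\mu$.

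Take $\mathcal X$ to be the probability measures on $[-1,1]^m$ with the weak topology, and $g(\mu,\pi)=\int H(x,\pi)\,\mu(dx)$. The integrals that define the free energies are jointly continuous in $(x,\pi)$ and bounded away from zero. The risk $\cR_A(x,z)$ is continuous in $x$, because $A$ is bounded and $P_x$ is continuous in total variation. So $g$ is linear in $\mu$ and continuous in $\pi$, and \eqref{eq:partII} says that $g(\pi,\pi)\le0$. Taking point masses for $\mu$, we obtain $\pi_z$ with $H(x,\pi_z)\le0$ for every $x$.

The function $\max_xH(x,\pi)$ is continuous in $\pi$ and measurable in $z$, so $\pi_z$ can be chosen measurably \cite[Theorem 18.19]{AB}. Inserting $\pi_Z$ in \eqref{eq:partI} proves the theorem, since $2\eta/\lambda=12/\rho$.

\medskip
\noindent{\bfseries Part IV: Proof of Corollary \ref{cor:minimax}}\\
Independent sampling at rate $\rho$ satisfies {\bfseries (A1)} through {\bfseries (A3)}, which gives the first inequality. The second follows from Theorem \ref{thm:main} after averaging over $Z$.

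For the last claim, start from a sample with rate $\rho/12$. Independently declare further cells observed, with value zero, to bring the rate up to $\rho$. An observed cell is then genuine with probability $1/12$. Halve the observed values and divide the control outcomes by $24$. The result is a uniform sample with rate $\rho$ from $M/24\in\mathcal M$. Its errors are independent, and by Hoeffding's lemma those in $S$ have variance proxy at most $(1+1/4)/4\le1$. Estimating $M/24$ and multiplying by $24$ gives $\cR^*_{\rm unif}(\rho/12)\le24^2\,\cR^*_{\rm unif}(\rho)$.

\section{Proof of Theorem \ref{thm:sharp}}

In all three examples the confounded data have $\eps=0$, and $Z$ is empty.

\medskip
\noindent{\bfseries Part (a)}\\
Draw a fair sign $\theta$. Independently for each cell, let $x_s=\theta$ with probability $1/(1+\rho)$, and $x_s=-\theta$ otherwise. Leave the cell untreated with probability $\rho$ if $x_s=\theta$, and with probability one if $x_s=-\theta$. Then
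\[
\P(O_s=1,\,x_s=1\mid\theta)=\P(O_s=1,\,x_s=-1\mid\theta)=\frac\rho{1+\rho}.
\]
The data are therefore independent of $\theta$, while every treated cell has $x_s=\theta$. So every estimator has average risk at least $\P(O_s=0)=(1-\rho)/(1+\rho)$.

In the uniform design with $\rho<1$, the sign of the sum of the revealed values recovers $\theta$ with probability tending to one as $m\to\infty$. Reporting this sign in every cell has average risk $4\rho/(1+\rho)+o(1)$. The ratio of the two risks gives the claim.

\medskip
\noindent{\bfseries Part (b)}\\
Take $n$ blocks of size $b$. By the Gilbert--Varshamov bound, there are $\lceil e^{2\rho n}\rceil$ vectors in $\{\pm1\}^n$ that differ pairwise in at least $n/4$ coordinates, since $2\rho<1/8$. Choose one uniformly and let $x$ repeat each coordinate across a block. Distinct values of $x$ are at squared distance at least $m=nb$.

Leave each whole block untreated independently with probability $\rho$. The data carry at most $\rho n\log2$ nats of information. By Fano's inequality, every decoder errs with probability at least $1/2$ for large $n$. So every estimator has average risk at least $1/8$.

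In the uniform design, each cell at which two candidates differ contributes a Hellinger affinity $1-q(1-e^{-1/2})\le e^{-q/3}$. Maximum likelihood thus errs with probability at most $e^{2\rho n-qnb/12}=e^{-\rho n/2}$, and its risk tends to zero.

\medskip
\noindent{\bfseries Part (c)}\\
Draw a uniform key $\theta\in\{\pm1\}^k$ and let $m=2k^5$. Divide the first half of the cells into $k$ groups of size $k^4$. In group $j$, use the construction of Part (a) with sign $\theta_j$ and $\rho=1/2$, and divide the values by $k$. In the second half, let $x$ be the output on $\theta$ of a pseudorandom generator with $k^5$ output signs, which exists by \cite{HILL}. Leave each of these cells untreated independently with probability $1/2$.

In the uniform design, the sum of the revealed values in group $j$ has mean $q\theta_jk^3/3$ and variance at most $2qk^4$. By Chebyshev's inequality, the signs of these sums recover the whole key with probability $1-O(1/k)$. Reporting zero on the first half and running the generator for the second has risk $O(1/k)$.

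Under confounding, the data from the first half are independent of $\theta$ and can be simulated in polynomial time. Take a polynomial-time estimator, projected onto $[-1,1]^m$. Given a string of $k^5$ signs, simulate the first half, mask the string, run the estimator, and compute $m^{-1}$ times its squared error on the masked signs. This statistic is bounded, and its mean is at least $1/4$ for a uniform string. Its mean must be at least $1/4-o(1)$ for the generator's output, since otherwise it would distinguish the two.

\section{Proof of Theorem \ref{thm:convex} and Corollary \ref{cor:lowrank}}

\noindent{\bfseries Part I: Comparison with Gaussian noise}\\
Call a random vector $X=(X_s)_{s\in S}$ \emph{admissible} if $|X_s|\le1$ and its blocks form a martingale difference sequence. We claim that, for convex Lipschitz $\Phi$ and a standard normal vector $g$,
\begin{equation}\label{eq:order}
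\E\Phi(X)\le\E\Phi(3\sqrt b\,g).
\end{equation}
Replacing the blocks one at a time, starting from the last, reduces the claim to a single block. Let $X'$ be an independent copy of $X$, let $\sigma$ be a fair sign, and let $g_0$ be a standard normal variable. Two applications of Jensen's inequality give
\[
\E\Phi(X)\le\E\Phi\big(\sigma(X-X')\big)\le\E\Phi\big(\sqrt{\pi/2}\;g_0\,(X-X')\big).
\]
Given $X$ and $X'$, the last argument is Gaussian with covariance at most $2\pi b\,I\preceq9b\,I$, where $I$ is the identity. Adding an independent Gaussian vector and applying Jensen's inequality again proves \eqref{eq:order}.

\medskip
\noindent{\bfseries Part II: The contribution of one layer}\\
Write $U=F-M$ and $\eps=Y-M$. Up to terms that do not involve $F$, the three kinds of loss in \eqref{eq:program} are
\[
o(u)=\sum_{s\in S}O_s(u_s^2-2\eps_su_s),\qquad
c_l(u)=\nn u^2-2\ip{\eps^l}u,\qquad
d_l(u)=\frac\rho2\,c_l(u)-24\sqrt b\,\ip{G^l}u .
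\]
For a set $J$ of layers, define
\[
V(J)=\E\min_F\Big\{\sum_{l\in J}c_l(U^l)+\sum_{l\notin J}d_l(U^l)+\Omega(F)\Big\}.
\]
This quantity does not involve adoption. We show that, for fixed $J\not\ni j$,
\begin{equation}\label{eq:increment}
\E\nn{\widehat F^j-M^j}^2\le\frac4\rho\big\{V(J\cup\{j\})-V(J)\big\}.
\end{equation}

Condition on $Y^l$ and $G^l$ for all $l\ne j$. For $u\in[-1,1]^m-M^j$, let $P(u)$ be the minimum of $\Omega$ plus the losses of the other layers, subject to $U^j=u$. Put
\[
\Gamma=\E\max_u\Big\{24\sqrt b\,\ip gu-\frac\rho2\nn u^2-P(u)\Big\},\qquad
Q(u)=P(u)+\frac\rho2\nn u^2+\Gamma .
\]
Then $\E\max_u\{24\sqrt b\,\ip gu-Q(u)\}=0$, and $Q\ge0$ by Jensen's inequality. For every admissible $X$ and every random point $u$, however it depends on $X$,
\begin{equation}\label{eq:key}
4\,\E\ip Xu\le\tfrac12\,\E Q(u),\qquad \E\sum_sX_su_s^2\le\tfrac12\,\E Q(u).
\end{equation}
The first inequality is \eqref{eq:order} applied to $\Phi(X)=\max_u\{8\ip Xu-Q(u)\}$. For the second,
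\[
\E\max_u\Big\{2\sum_sX_su_s^2-Q(u)\Big\}\le\E\max_u\Big\{6\sqrt b\sum_sg_su_s^2-Q(u)\Big\}\le\E\max_u\big\{24\sqrt b\,\ip gu-Q(u)\big\}=0 .
\]
The middle comparison is the Sudakov--Fernique inequality, which orders the expected maxima of Gaussian processes with equal means by the variances of their increments \cite{Vitale}. It applies because $t\mapsto t^2$ is $4$-Lipschitz on $[-2,2]$.

Let $v_0=\E\min_u\{d_j(u)+P(u)\}$ and $v_1=\E\min_u\{c_j(u)+P(u)\}$. These are the conditional versions of $V(J)$ and $V(J\cup\{j\})$. Let
\[
\omega=\min_u\big\{(1-\rho/2)\nn u^2+Q(u)\big\}.
\]
Moving the expectation over $\eps^j$ inside the minimum gives $v_0\le-\Gamma$. Let $\widetilde u$ attain the minimum in $v_1$. By \eqref{eq:key} with $X=\eps^j/2$,
\begin{equation}\label{eq:lowerinc}
v_1-v_0\ge\E\big[(1-\rho/2)\nn{\widetilde u}^2+Q(\widetilde u)-2\ip{\eps^j}{\widetilde u}\big]
\ge\E\big[(1-\rho/2)\nn{\widetilde u}^2+\tfrac12Q(\widetilde u)\big]\ge\frac\omega2 .
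\end{equation}

The error $\widehat u=\widehat F^j-M^j$ minimizes $o(u)-(\rho/2)\nn u^2+Q(u)$. We have $\E\,o(u)\le\nn u^2$ for fixed $u$, so the expected minimum is at most $\omega$. On the other hand, {\bfseries (A3)} gives
\[
o(\widehat u)\ge\rho\nn{\widehat u}^2-\sum_s(p_s-O_s)\widehat u_s^2-2\sum_sO_s\eps_s\widehat u_s .
\]
The vectors $(p_s-O_s)_s$ and $(O_s\eps_s/2)_s$ are admissible under our conditioning, because $\cG_0$ contains the other layers. By \eqref{eq:key}, the two subtracted terms together have mean at most $\E Q(\widehat u)$. Therefore $(\rho/2)\,\E\nn{\widehat u}^2\le\omega$. Combining this with \eqref{eq:lowerinc} and removing the conditioning proves \eqref{eq:increment}.

\medskip
\noindent{\bfseries Part III: Summation over layers}\\
Let $\phi_j$ be $m^{-1}$ times the right side of \eqref{eq:increment}, averaged over the random ordering. For each ordering the increments telescope, so
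\[
\sum_{j=1}^p\phi_j=\frac4{\rho m}\big\{V(\{1,\ldots,p\})-V(\emptyset)\big\}.
\]
Exchanging the expectation and the minimum gives $V(\{1,\ldots,p\})\le\min_F\{\nn{F-M}^2+\Omega(F)\}$. Also
\[
-V(\emptyset)=\E\max_F\Big\{\ip{24\sqrt b\,G+\rho\eps}U-\frac\rho2\nn U^2-\Omega(F)\Big\}.
\]
By \eqref{eq:order} with blocks of size one, we may replace $\rho\eps$ by an independent Gaussian tensor with entries of variance $36$. Since $24^2b+36\le25^2b$, this proves \eqref{eq:oracle}. Under the stated invariance, the mean of $V(J)$ over the unobserved factors is unchanged when the group acts on $J$. By transitivity, all the $\E\phi_j$ are equal.

\medskip
\noindent{\bfseries Part IV: Proof of Corollary \ref{cor:lowrank}}\\
Identify tensors with their unfoldings, and put $d=\sqrt N+\sqrt{TK}$ and $\kappa=50\sqrt b\,d$. Choose $F=M$ in the first term of \eqref{eq:oracle}. The sum of the two terms is then at most
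\[
\E\max_U\Big\{\kappa\big(\nn U_*+\nn M_*-\nn{M+U}_*\big)-\frac\rho2\nn U^2
+25\sqrt b\,\big(\nn G_{\rm op}-2d\big)_+\nn U_*\Big\}.
\]
Write $U=U'+U''$, where the row and column spaces of $U''$ are orthogonal to those of $M$ and $U'$ is the orthogonal remainder, of rank at most $2r$ \cite[Section 10.2]{Wainwright}. Then $\nn{M+U}_*\ge\nn M_*+\nn{U''}_*-\nn{U'}_*$. So the first two terms are at most
\[
2\kappa\sqrt{2r}\,\nn U-\frac\rho2\nn U^2\le\frac{4\kappa^2r}\rho .
\]
Since $\P(\nn G_{\rm op}>d+t)\le e^{-t^2/2}$ and $\nn U_*\le2NTK\le d^4$, the last term contributes at most $C\sqrt b$. Multiplying by $4/(\rho NTK)$ completes the proof.

\section{Proof of Theorem \ref{thm:np}}

Here $S=\{(i,T,1):i\le N\}$, $m=N$, and $b=1$.

\medskip
\noindent{\bfseries Part I: Upper bounds}\\
Let $\Omega$ be zero where $\nn F_\triangle\le B$ and infinite elsewhere. Permutations of periods and outcomes preserve $\Omega$ and the law of $(M,Y)$, and they act transitively on the layers. By multilinearity, the unit ball of $\nn\cdot_\triangle$ is the convex hull of at most $2^{NT+NK+TK}$ sign tensors. The Gaussian maximal inequality gives
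\[
\E\max_{\nn F_\triangle\le1}\ip GF\le NTK\sqrt{6\log2/n_-}.
\]
By Theorem \ref{thm:convex}, the risk is therefore at most
\begin{equation}\label{eq:nprisk}
\frac4\rho\Big(\E\min_{F:\,\Omega(F)=0}\frac{\nn{F-M}^2}{NTK}+\frac{51B}{\sqrt{n_-}}\Big).
\end{equation}
Taking $B=1$ and using \eqref{eq:att} proves the upper bound in (b).

For (a), take $B=n_-^{1/4}$. The entry $M_{itk}$ is a fixed function $\bar f$ of the first seven arguments in \eqref{eq:AH}. Let $\bar f_d$ be the average of $\bar f$ over dyadic boxes of side $2^{-d}$. It takes values in $[-1,1]$ and converges to $\bar f$ in $L^2$. The indicator of a box is a product of the form $\alpha_{it}\beta_{ik}\gamma_{tk}$, so $\bar f_d$ defines a tensor with $\nn F_\triangle\le2^{7d}$. Once $B\ge2^{7d}$, the first term in the parentheses in \eqref{eq:nprisk} is at most $\nn{\bar f_d-\bar f}_{L^2}^2$. Letting $n_-\to\infty$ and then $d\to\infty$ proves (a).

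\medskip
\noindent{\bfseries Part II: A model in which selection hides a shift}\\
Write $n=n_+$. Let $r$ be the smallest odd integer above $C_0\sqrt n$, where $C_0\ge2$ is a large constant. For $l\le r$, let $X^l_{itk}=\alpha^l_{it}\beta^l_{ik}\gamma^l_{tk}$, where all factors are independent fair signs. Let $\theta_{tk}$ be further fair signs, and put
\[
\Lambda=\frac1{4r}\sum_{l\le r}X^l,\qquad\delta=\E|\Lambda_{itk}|,\qquad M_{itk}=\Lambda_{itk}+\frac\delta2\,\theta_{tk}.
\]
Then $\delta\le1/4$ and $\nn M_\triangle\le1$, and Khintchine's inequality gives $\delta^2\ge1/(32r)$. Given these variables, let the entries of $Y$ be independent signs with mean $M$. This model has the form \eqref{eq:AH}. Write $\theta=\theta_{T1}$. Set the treated outcomes to zero, and independently leave each $s\in S$ untreated with probability
\[
\tfrac12-\tfrac14\,\theta\operatorname{sign}(\Lambda_s)\ge\tfrac14 .
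\]
Given $\theta$, the pairs $(O_s,Y_s)$ for $s\in S$ are independent, and direct calculation gives
\[
\P(O_s=1\mid\theta)=\tfrac12,\qquad\E[O_sY_s\mid\theta]=0,\qquad\E[Y_s\mid O_s=0,\theta]=\delta\theta .
\]
So the data observed on $S$ are independent of $\theta$.

For $0\le l\le r$, let $P_l$ be the joint law of $Y$, $O$, and $\theta$ when the entries outside $S$ have their means changed to $(4r)^{-1}\sum_{j\le l}X^j_{itk}+\delta\theta_{tk}/2$. The true law is $P_r$. Under $P_0$, the entries outside $S$ are independent of $\theta$ and of everything on $S$. Given all the data, $\theta$ is then a fair sign, and the conditional mean of $\tau$ given $\theta$ and the data is $-\delta\theta$ times the treated share. This share has mean $1/2$, so every estimator of $\tau$ has mean squared error at least $\delta^2/4$ under $P_0$. We may assume $|\widehat\tau|\le1$, so under $P_r$,
\begin{equation}\label{eq:tv}
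\E(\widehat\tau-\tau)^2\ge\frac1{128r}-4\,\mathrm{TV}(P_r,P_0).
\end{equation}

\noindent{\bfseries Part III: Reduction to one component}\\
Let $X$ be distributed as $X^1$. Let $Q_1$ be the law of $(X|_S,W)$, where the $W_e$ for $e\notin S$ are conditionally independent signs with means $X_e/(2r)$. Let $Q_0$ be the law when they are independent fair signs.

The laws $P_l$ and $P_{l-1}$ are images of $Q_1$ and $Q_0$ under one Markov kernel. Indeed, use $X|_S$ as $X^l|_S$, draw the other components and the $\theta_{tk}$, and generate the variables on $S$. Set each entry outside $S$ to $W_e$ with probability $1/2$. Otherwise set it to an independent sign with mean $(2r)^{-1}\sum_{j<l}X^j_e+\delta\theta_{tk}$, which lies in $[-3/4,3/4]$. Hence
\[
\mathrm{TV}(P_r,P_0)\le r\,\mathrm{TV}(Q_1,Q_0)\le r\sqrt{\chi^2(Q_1\|Q_0)} .
\]

Call a set $D$ of cells \emph{even} if each pair $(i,t)$, $(i,k)$, or $(t,k)$ lies in an even number of its cells. The product $X_D=\prod_{e\in D}X_e$ has mean one if $D$ is even and zero otherwise. Put $z=1/(4r^2)$. The entries of $X|_S$ are independent fair signs, so expanding the likelihood ratio and using Parseval's identity gives
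\[
1+\chi^2(Q_1\|Q_0)=\sum_{D\cap S=\emptyset}z^{|D|}\,\E\big(\E[X_D\mid X|_S]\big)^2=\sum_{D\text{ even}}z^{|D\setminus S|}.
\]
Call a minimal nonempty even set a \emph{circuit}. Every even set is a disjoint union of circuits, so
\begin{equation}\label{eq:chi}
1+\chi^2(Q_1\|Q_0)\le\exp\Big\{\sum_{D\text{ circuit}}z^{|D\setminus S|}\Big\}.
\end{equation}

\noindent{\bfseries Part IV: Counting circuits}\\
Let $D$ be a circuit with $d$ cells, of which $a$ lie in $S$. If $D$ uses an index, the cells containing that index form a nonempty bipartite graph with even degrees, so there are at least four of them. Thus $D$ uses at most $d/4$ indices in each mode. It also uses at least two in each mode. Hence $d\ge8$ and $a\le d/4$.

List the cells of $D$, starting in $S$ if $a\ge1$. Until the list is complete, the listed set is not even. The pairs that it covers an odd number of times form a graph with even degrees, so there are at least three of them. Take the first such pair, in a fixed order, other than the period and outcome pair $(T,1)$. Append an unlisted cell of $D$ that contains it. Each of the $d-1$ steps has one of three types.
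\begin{enumerate}
\item The new cell lies in $S$. It is then determined by the pair.
\item It lies outside $S$, and its third index is new. There are at most $n$ choices.
\item It lies outside $S$, and its third index has appeared before. There are at most $\min\{n,d\}$ choices.
\end{enumerate}
At most $3d/4-3$ steps have type 2, so at least $d/4+2$ have type 1 or 3.

Fix the sequence of types. If $a=0$, there are at most $n^3$ starting cells and at least four steps of type 3. These circuits contribute at most $n^3n^{d-5}d^4z^d$ to the sum in \eqref{eq:chi}. If $a\ge1$, there are at most $n$ starting cells and $a-1\le d/4-1$ steps of type 1, so at least three steps have type 3. These circuits contribute at most $n\,n^{d-a-3}d^3z^{d-a}$. Including the type of the starting cell, there are at most $3^d$ sequences. Since $nz\le1/16$,
\[
\sum_{D\text{ circuit}}z^{|D\setminus S|}\le\frac1{n^2}\sum_{d\ge8}3^dd^4(nz)^{3d/4}\le C\,n^4z^6 .
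\]
By \eqref{eq:chi}, $\mathrm{TV}(P_r,P_0)\le C\,r\,n^2z^3\le C\,C_0^{-4}/r$. For $C_0$ large enough, \eqref{eq:tv} is at least $1/(256r)\ge c/\sqrt{n_+}$. This proves the lower bound in (b).

\end{document}
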